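\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem*{algorithm}{Algorithm}

\title{Learning When to Turn Back}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the repeated parking problem with an unknown inhomogeneous Poisson process of free lots, the minimax regret is known to be logarithmic. We ask what happens if the driver may return to a lot she has passed, at a price $\kappa$ per unit of distance. We solve the stopping problem and determine the order of the minimax regret for every $\kappa>0$. There is a finite critical price, at least $1$. At and above this price the regret after $T$ rounds is of order $\ln T$. Below it the regret is of order $T^{1/3}$, both for continuously differentiable and for merely measurable intensities, and of order $T^{1/(2m+1)}$ for intensities with $m\ge1$ bounded derivatives. The rate $T^{1/3}$ is attained by an algorithm that has no tuning parameter and records only the first free lot of each round.
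\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{r@{ : }p{10cm}}
{\itshape 2020 MSC} & Primary: 60G40, 93E35; secondary: 62C20, 62G05.\\
{\itshape Keywords} & optimal stopping, parking problem, recall, minimax regret, cube root asymptotics.
\end{tabular}
\end{center}

\section*{Introduction}

A driver moves along a street and wants to park close to a target. She discovers free lots only when she arrives at them. If she makes the same trip every day, she can gradually learn where free lots tend to be. Ankirchner and Thiel \cite{AT} model the free lots by a Poisson process with unknown intensity and prove that the minimax regret after $T$ rounds is of order $\ln T$. The rate is so small because the optimal rule is a single threshold, which depends on the intensity only through its integral.

Their model, like the classical one, forbids U-turns. A real driver who has passed a free lot and finds nothing better will eventually go back to it. What does this option do to the cost of learning?

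We keep the model of \cite{AT} and let the agent return at a price $\kappa$ per unit of distance, where walking has price $1$. Both extreme cases are easy to learn. For $\kappa=\infty$ the regret is logarithmic. For $\kappa=0$ it is zero, since the agent can drive on until she knows the closest lot. We show that the problem in between is harder. For the class of intensities with $m$ bounded derivatives there is a critical price $\kappa_m\in[1,\infty)$ such that the minimax regret has the following order.
\begin{center}
\begin{tabular}{l|cc}
 & $0<\kappa<\kappa_m$ & $\kappa\ge\kappa_m$\\ \hline
$m=0$ (measurable intensities) & $T^{1/3}$ & $\ln T$\\
$m=1$ (the class of \cite{AT}) & $T^{1/3}$ & $\ln T$\\
$m\ge2$ & $T^{1/(2m+1)}$ & $\ln T$
\end{tabular}
\end{center}
All upper and lower bounds match up to constant factors. In particular, logarithmic regret is impossible whenever driving back is cheaper than walking. We also compute $\kappa_0$.

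The rate is polynomial because the agent has to learn a function: each lot she passes has its own turning point, which depends on the value of the intensity at that point. One might therefore expect the rate to deteriorate further for rough intensities. It does not, because the position of the passed lot is itself random. A convexity argument shows that, whatever the intensity, only few of these positions make the decision at a given point of the street a close one.

The role of the integrated intensity changes as well. Plugging in its empirical version is rate optimal for $m\le1$. For $\kappa<1$, however, this method has regret of order $T^{1/3}$ even at constant intensities. For $m\ge2$ it is beaten by a method that estimates a density.

\subsubsection*{Comparison with the literature}

The parking problem goes back to \cite{MM}, and its Poisson version to \cite{ST}. U-turns were studied by Tamaki \cite{Tamaki}, in a discrete model with a known constant probability of vacancy in which all driving is charged. The closest work on learning is \cite{AT}. From there we take the setting, the environment class for $m=1$ and the use of the van Trees inequality in the logarithmic regime. The later article \cite{ABT} treats Bayesian learning within a single trip. Both exclude U-turns, and we know of no earlier regret bound for parking with U-turns.

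Our stopping problem is one of search with recall, as in Pandora's box problem \cite{Weitzman} and its version with a prescribed order \cite{BFLL}. For finitely many boxes with arbitrary distributions, the worst-case regret is of order $\sqrt T$ up to logarithmic factors; see \cite{GKSW,AGN} and the recent articles \cite{HG,ZN}.

The choice of a turning point resembles the choice of a bid in a first-price auction. For that problem Achddou, Capp\'e and Garivier \cite{ACG} obtain regret $O(T^{1/3+\epsilon})$ from the local oscillations of the empirical distribution function, assuming strict log-concavity and further regularity. We use local oscillations too, but need no shape or smoothness assumption and lose no factor $T^\epsilon$.

Several of our tools are classical. These are cube root asymptotics \cite{Chernoff,KP}, convex envelopes in quantile coordinates \cite{Myerson}, margin inequalities \cite{MT}, and projection estimators and Assouad's method \cite{Tsybakov}. A risk of order $n^{-2/3}$ without smoothness is familiar from isotonic regression \cite{Zhang}. Here neither a margin condition nor monotonicity is assumed. Both are derived from the stopping problem.

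\section{The parking problem with U-turns}\label{sec:model}

In this section the intensity is known. As in \cite{AT}, we fix $S<0$ and $L>1$ such that
\[a:=\frac{\ln2}{|S|}+\frac1L<L.\]
The street is $[S,\infty)$ and the target is $0$. The free lots $X_1<X_2<\dots$ are the points of a Poisson process with measurable intensity $\lambda:[S,\infty)\to[a,L]$. The first free lot has survival function, distribution function and density
\[G(y):=e^{-\int_S^y\lambda(u)\,du},\qquad F:=1-G,\qquad p:=\lambda G.\]
We also write $F$ for its law. The price $\kappa\in(0,\infty)$ is known to the agent. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $S$, $L$, $\kappa$ and, later, the smoothness $m$. They may change from line to line.

\begin{defi}[Search rule]
A search rule is a sequence of measurable functions $t_i=t_i(X_1,\dots,X_i)\in[X_i,\infty]$, called turning points. The agent always reaches $X_1$. If she has reached $X_i$ and $X_{i+1}\le t_i$, then she reaches $X_{i+1}$. If instead $X_{i+1}>t_i$, then she turns at $t_i$, parks at $X_i$ and pays
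\[\Gamma:=|X_i|+\kappa(t_i-X_i).\]
If she never parks, then $\Gamma:=\infty$. For lots that are not reached we use the convention $t_i=X_i$. A rule is Markov if $t_i=t(X_i)$ at all reached lots, for a function $t$ with $t(r)=r$ for $r\ge0$.
\end{defi}

Thus $t_i=X_i$ means taking the lot, and $t_i=\infty$ means discarding it. Every stopping time that is not smaller than $X_1$ can be described by turning points; see \cite[Appendix A2]{Bremaud}. Set
\[h(y):=|y|-\kappa y,\qquad \theta(y):=h(y)+\frac{\kappa}{\lambda(y)}.\]
Returning from $t$ to $r$ costs $h(r)+\kappa t$. The function $h$ is $(1+\kappa)$-Lipschitz and has slope $-(1+\kappa)$ on $[S,0]$.

Nothing would be gained by allowing a return to a lot other than the last one. For $\kappa\ge1$ this holds because $h$ is non-increasing. For $\kappa<1$, consider the first position $x\ge0$ at which $h(x)\ge h(X_i)$ for some $X_i\le x$. Up to $x$ the last lot is the best one. Since $h$ increases on $[0,\infty)$, driving beyond $x$ only adds to the cost.

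Suppose that the agent is at a free lot $r$ and that the next free lot is at $x$. Instead of parking at $r$, she could take the next lot if it appears by position $t$, and return otherwise. This changes her cost by
\begin{equation}\label{g}
\begin{split}
g_{r,t}(x)&:=(|x|-|r|)\one_{\{r<x\le t\}}+\kappa(t-r)\one_{\{x>t\}}\\
&\phantom{:}=\kappa\int_r^t\one_{\{y<x\}}\,dy-(h(r)-h(x))\one_{\{r<x\le t\}}.
\end{split}
\end{equation}
Let $K(r,t):=E[g_{r,t}(X_1)]$. From \eqref{g} and an integration by parts we get
\begin{align}
K(r,t)&=\int_r^t\big[\kappa G(y)-(h(r)-h(y))p(y)\big]dy=\int_r^t(\theta-h(r))\,dF,\label{K1}\\
K(r,t)&=\int_r^t\sgn(y)G(y)\,dy+(h(r)-h(t))G(t),\label{K2}
\end{align}
where the last term is $0$ for $t=\infty$. The function $K$ is continuous on the compact set $\{S\le r\le0,\ r\le t\le\infty\}$. Hence
\[k(r):=\min_{t\in[r,\infty]}K(r,t)\]
is continuous on $[S,0]$. Moreover, $-|S|G(r)\le k(r)\le0$, and $k(r)=0$ for $r\ge0$.

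The function $K(\cdot,\infty)$ is strictly increasing on $[S,0]$ and positive at $0$, while
\begin{equation}\label{KS}
K(S,\infty)\le G(0)\,\frac{2-e^{a|S|}}{a}<0.
\end{equation}
Its zero $b_\infty$ is the indifference level of \cite{AT}.

\begin{lemma}\label{lem:cost}
Every search rule satisfies
\[E\Gamma=E|X_1|+E\sum_{i\ge1}\frac{K(X_i,t_i)}{G(X_i)}.\]
\end{lemma}
\begin{proof}
By telescoping, $\Gamma=|X_1|+\sum_ig_{X_i,t_i}(X_{i+1})$, also if the agent never parks. The negative parts of the summands add up to at most $|S|\cdot\#\{i:X_i<0\}$, which is integrable. We may therefore take expectations term by term. Given $X_1,\dots,X_i$, the law of $X_{i+1}$ is $F$ conditioned on $(X_i,\infty)$, and the formula follows.
\end{proof}

\begin{lemma}\label{lem:cross}
For $S\le x\le r\le0$ and $t\in[r,\infty]$ we have
\[K(r,t)\ge\min\{K(x,t),0\}+c\,(r-x)F((r,t]).\]
\end{lemma}
\begin{proof}
We may assume $x<r$. Let $s:=t\wedge0$. By \eqref{K2}, the function $u\mapsto K(u,t)$ has derivative $G(u)-(1+\kappa)G(t)$ on $(S,s)$. This derivative decreases at rate $p(u)\ge p_0:=ae^{-L|S|}$. Strong concavity yields
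\[K(r,t)\ge\frac{s-r}{s-x}K(x,t)+\frac{r-x}{s-x}K(s,t)+\frac{p_0}2(r-x)(s-r).\]
The first term is at least $\min\{K(x,t),0\}$. Furthermore,
\[K(s,t)\ge(1\wedge\kappa)\int_s^tG(y)\,dy\ge\frac{1\wedge\kappa}{L}F((s,t]).\]
This is trivial if $s=t$, and follows from the first line of \eqref{g} if $s=0$. It remains to use $s-x\le|S|$ and $s-r\ge F((r,s])/L$.
\end{proof}

We can now solve the stopping problem. Write $D(r,t):=K(r,t)-k(r)\ge0$.

\begin{theo}\label{thm:opt}
There is $b^*\in(S,0)$ such that $\{k<0\}=[S,b^*)$. Let $t^*(r)$ be the largest minimizer of $K(r,\cdot)$ for $r<b^*$, and let $t^*(r):=r$ for $r\ge b^*$. Then the following holds.
\begin{enumerate}[(1)]
\item If $S\le r\le t\le b^*$, then $D(r,t)\ge c\,(b^*-r)$.
\item On $[S,b^*)$ the function $t^*$ is non-increasing and larger than $b^*$. The minimizer is unique for all but countably many $r<b^*$.
\item The Markov rule $t^*$ is optimal, and its expected cost is
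\[V:=E|X_1|+\int_S^0\frac{\lambda(r)}{G(r)}k(r)\,dr.\]
\end{enumerate}
\end{theo}
\begin{proof}
By Lemma \ref{lem:cross}, $k(x)=0$ implies $k(r)=0$ for $r\ge x$. Together with \eqref{KS} and continuity this gives $\{k<0\}=[S,b^*)$ for some $b^*\in(S,0]$.

Let $\delta:=\kappa/((1+\kappa)L)$. On $[r,r+\delta]$ we have $\theta\ge h(r)$ and hence $K(r,\cdot)\ge0$. Thus $t^*(r)\ge r+\delta$ for $r<b^*$. Letting $r\uparrow b^*$ along a subsequence, we find $\bar t\in[b^*+\delta,\infty]$ with $K(b^*,\bar t)=0$. Since $K(0,t)>0$ for $t>0$, we have $b^*<0$. Note that
\[F((b^*,\bar t\,])\ge e^{-L|S|}(1-e^{-a\delta}).\]
Lemma \ref{lem:cross}, applied to the points $t\le b^*$ and the turning point $\bar t$, now gives $K(t,\bar t)\le-c(b^*-t)$. By \eqref{K1} we obtain for $r\le t\le b^*$
\begin{align*}
D(r,t)\ge K(r,t)-K(r,\bar t)&=-K(t,\bar t)+(h(r)-h(t))F((t,\bar t\,])\\
&\ge c(b^*-t)+c(t-r).
\end{align*}
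This proves (1) and shows that all minimizers for $r<b^*$ exceed $b^*$.

For $r<r'<b^*$ the difference
\[K(r,t)-K(r',t)=K(r,r')-(h(r)-h(r'))F((r',t])\]
is strictly decreasing in $t\ge b^*$. So every minimizer for $r$ is at least as large as every minimizer for $r'$. The convex hulls of the sets of minimizers therefore have disjoint interiors, and (2) follows.

By Lemma \ref{lem:cost} and Campbell's formula, every rule has expected cost at least $V$. By (2), the rule $t^*$ reaches every lot before $b^*$. Hence it satisfies $K(X_i,t_i)=k(X_i)$ for all $i$, which proves (3).
\end{proof}

\subsubsection*{Intuition behind the optimal rule}

The agent passes all lots before $b^*$ and remembers the last one, say $r$. She takes the first lot after $b^*$, unless she arrives at $t^*(r)$ first. If $\lambda$ is continuous and $t=t^*(r)$ is finite, then \eqref{K1} gives
\[\lambda(t)\,(h(r)-h(t))=\kappa.\]
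The expected gain from the next piece of street equals the price of returning over it. In contrast to the equation for $b_\infty$, this condition contains the intensity at a single point.

Without U-turns only $t_i\in\{X_i,\infty\}$ is allowed. By Lemma \ref{lem:cost}, the minimal cost $V_\infty$ is then given by the formula for $V$ with $k(r)$ replaced by $\min\{0,K(r,\infty)\}$. We say that \emph{U-turns are useful for $\lambda$} if $V<V_\infty$. By continuity this is equivalent to
\begin{equation}\label{useful}
K(r,t)<\min\{0,K(r,\infty)\}\quad\text{for some }r\in[S,0),\ t\in(r,\infty).
\end{equation}
If U-turns are not useful, then $b^*=b_\infty$ and $t^*=\infty$ on $[S,b^*)$.

\subsubsection*{Optimality gap}

The optimality gap of a rule is $\Delta:=E\Gamma-V$.

\begin{lemma}\label{lem:gap}
Every rule satisfies $\Delta\ge a\int_S^0D(r,t_1(r))\,dr$. Every Markov rule satisfies $\Delta\le C\int_S^0D(r,t(r))\,dr$.
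\end{lemma}
\begin{proof}
We have $\Delta=E\sum_iD(X_i,t_i)/G(X_i)$. Keeping only the term $i=1$ gives the first claim.

For a Markov rule, the reached lots contribute at most $Le^{L|S|}\int_S^0D(r,t(r))\,dr$. A lot $X_j$ that is not reached contributes $|k(X_j)|/G(X_j)\le|S|\one_{\{X_j<b^*\}}$, and there is $i<j$ with $t(X_i)<X_j$. The expected number of pairs $i<j$ with $X_j<b^*$ and $t(X_i)<b^*$ is at most
\[L^2\int_S^{b^*}\one_{\{t(r)<b^*\}}(b^*-r)\,dr.\]
By Theorem \ref{thm:opt}(1) this is at most $C\int_S^0D(r,t(r))\,dr$.
\end{proof}

\section{Learning optimal turning points}

From now on $\lambda$ is unknown. Under $P_\lambda$, the free lots in rounds $0,1,\dots$ are given by independent Poisson processes $N^0,N^1,\dots$ with intensity $\lambda$. We add a subscript to the objects of Section \ref{sec:model} when the intensity needs to be indicated.

\begin{defi}[Policy]
A policy $\pi$ chooses for each round $n$ a search rule $\pi_n$. Its turning points are jointly measurable in the lots of the current round, the observations from earlier rounds and an independent random seed. In each round the agent observes the street up to the point where she parks or turns. A full information policy may instead use the entire paths $N^0,\dots,N^{n-1}$. The regret is
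\[\cR^\pi_\lambda(T):=\sum_{n=0}^TE_\lambda[\Delta_\lambda(\pi_n)].\]
\end{defi}

Let $Y_i$ be the first free lot in round $i$. It is observed under every policy, and $Y_0,Y_1,\dots$ are independent with law $F$. Since $K$ is an expectation under $F$, no exploration is needed. For $n\ge1$ define
\[\hat G(y):=\frac1n\sum_{i<n}\one_{\{Y_i>y\}},\qquad\hat K(r,t):=\frac1n\sum_{i<n}g_{r,t}(Y_i).\]
Then $\hat K$ is \eqref{K2} with $G$ replaced by $\hat G$. In other words, it is the plug-in estimator for the empirical integrated intensity $-\ln\hat G$.

For $m\ge1$ we also define a smoothed estimator. For $j\in\N_0$ let
\[B_j:=[S+j,S+j+1),\qquad n_j:=\big\lfloor(ne^{-aj})^{1/(2m+1)}\big\rfloor.\]
If $n_j=0$, set $\tilde p:=\tilde G:=0$ on $B_j$. Otherwise divide $B_j$ into $n_j$ cells of equal length. Let $(e_l)$ be an $L^2(dy)$-orthonormal basis of the functions that vanish outside $B_j$ and are polynomials of degree less than $m$ on each cell. On $B_j$ set
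\[\tilde p:=\sum_l\Big(\frac1n\sum_{i<n}e_l(Y_i)\Big)e_l,\qquad\tilde G:=\hat G.\]
Finally, let
\[\tilde K(r,t):=\int_r^t\big[\kappa\tilde G(y)-(h(r)-h(y))\tilde p(y)\big]dy.\]

\begin{algorithm}[{\bf Turning point updating}]
In round $0$ take the first free lot. In round $n\ge1$ use the Markov rule $\hat t$, where $\hat t(r)$ is defined for $r<0$ by one of three variants.
\begin{enumerate}
\item \emph{Empirical variant} (emp): $\hat t(r)$ is the smallest minimizer of $\hat K(r,\cdot)$ in the finite set $\{r\}\cup\{Y_i:i<n,\ Y_i>r\}$.
\item \emph{Smoothed variant} (sm): $\hat t(r)$ is the smallest minimizer of $\tilde K(r,\cdot)$ in $[r,\infty]$.
\item \emph{Threshold variant} (thr): $\hat t(r):=\infty$ if $\hat K(r,\infty)<0$, and $\hat t(r):=r$ otherwise.
\end{enumerate}
\end{algorithm}

The function $\hat K(r,\cdot)$ is right-continuous, non-decreasing between observations and constant after the last one. So the empirical variant minimizes it over all of $[r,\infty]$. This variant does not use $a$, $L$ or $T$.

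\section{Main results}

\begin{defi}[Environment classes]
Let $\cM_0(L)$ be the set of measurable functions $\lambda:[S,\infty)\to[a,L]$. For $m\ge1$, let $\cM_m(L)$ be the set of $m$ times continuously differentiable $\lambda\in\cM_0(L)$ with $|\lambda^{(j)}|\le L$ for $1\le j\le m$. The critical price of $\cM_m(L)$ is
\[\kappa_m:=\sup\{\kappa>0:\text{U-turns are useful for some }\lambda\in\cM_m(L)\}.\]
\end{defi}

The class $\cM_1(L)$ is the class $\cM(L)$ of \cite{AT}.

\begin{proposition}[Critical price]\label{prop:crit}
U-turns are useful for some $\lambda\in\cM_m(L)$ if and only if $\kappa<\kappa_m$. If $\kappa<1$, they are useful for every $\lambda\in\cM_0(L)$. With $q:=L/a$ and $x(u):=\ln(2+(q-1)e^{-u})$ we have
\[1\le\kappa_m\le\kappa_0=1+\sup_{u\ge0}\frac{q-2x(u)}{u+x(u)}<\infty.\]
In particular, $\kappa_m=1$ for all $m$ if $q\le\ln4$, and $\kappa_0>1$ if $q>\ln 4$.
\end{proposition}
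\begin{proof}
For finite $t$ the value $K(r,t)$ is continuous and non-decreasing in $\kappa$, whereas $K(r,\infty)$ does not depend on $\kappa$. The first claim thus follows from \eqref{useful}. If $\kappa<1$, then $\theta(y)\to\infty$ as $y\to\infty$. By \eqref{K1} and \eqref{KS} we get $K(S,t)<K(S,\infty)<0$ for large $t$, which is the second claim.

Now let $\kappa\ge1$ and suppose that \eqref{useful} holds. Put $s:=t\wedge0$, $x:=L(s-r)>0$ and $u:=L(t-s)\ge0$. Then
\[d(x,u):=(1+\kappa)x+(\kappa-1)u=L\,(h(r)-h(t))\ge0.\]
By \eqref{K2}, the inequality $K(r,t)<K(r,\infty)$ implies $(h(r)-h(t))G(t)<G(t)/a$. Next divide $K(r,t)<0$ by $G(s)$ and use $\lambda\le L$. Together we obtain
\begin{equation}\label{xu}
d(x,u)<q,\qquad e^x>2+(d(x,u)-1)e^{-u}.
\end{equation}
Conversely, let \eqref{xu} hold with $0<x\le L|S|$ and $u\ge0$. Take $r=-x/L$, $t=u/L$, and let $\lambda$ equal $L$ on $[S,t]$ and $a$ afterwards. Then the bounds on $G$ used above are equalities, so \eqref{useful} holds.

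For fixed $u$, the function $x\mapsto e^x-2-(d(x,u)-1)e^{-u}$ is convex and non-positive at $0$. If \eqref{xu} holds, the function is therefore also positive at the point $\bar x>x$ with $d(\bar x,u)=q$. This means $\bar x>x(u)$, that is, $d(x(u),u)<q$. Conversely, the last inequality implies \eqref{xu} for $x=x(u)$, and $x(u)\le\ln(1+q)\le q\ln2<L|S|$.

Hence a price $\kappa\ge1$ is smaller than $\kappa_0$ if and only if $d(x(u),u)<q$ for some $u\ge0$. Solving for $\kappa$ gives the formula, since the supremum in it is non-negative (let $u\to\infty$). The last statement follows from $x(u)\downarrow\ln2$.
\end{proof}

\begin{theo}[Upper bounds]\label{thm:upper}
Let $m\in\N_0$ and $\kappa>0$. There is a constant $C$ such that for all $\lambda\in\cM_m(L)$ and $T\ge1$
\begin{enumerate}[(1)]
\item $\cR^{\mathrm{emp}}_\lambda(T)\le C\,T^{1/3}$;
\item $\cR^{\mathrm{sm}}_\lambda(T)\le C\,T^{1/(2m+1)}$ if $m\ge1$;
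\item $\cR^{\mathrm{thr}}_\lambda(T)\le C\ln(T+2)$ if $\kappa\ge\kappa_m$.
\end{enumerate}
\end{theo}

\begin{theo}[Lower bounds]\label{thm:lower}
Let $m\in\N_0$, $\beta:=\max\{m,1\}$ and $\kappa>0$. There is $c>0$ such that for all $T\ge1$ and every policy $\pi$, even with full information,
\[\sup_{\lambda\in\cM_m(L)}\cR^\pi_\lambda(T)\ge\begin{cases}c\,T^{1/(2\beta+1)}&\text{if }\kappa<\kappa_m,\\ c\ln(T+2)&\text{if }\kappa\ge\kappa_m.\end{cases}\]
\end{theo}

These two theorems give the table in the introduction. The next one shows that the empirical variant does not profit from smoothness.

\begin{theo}[Lower bound for the empirical variant]\label{thm:emp}
If $\lambda\in\cM_0(L)$ is continuously differentiable and U-turns are useful for $\lambda$, then
\[\liminf_{T\to\infty}T^{-1/3}\,\cR^{\mathrm{emp}}_\lambda(T)>0.\]
\end{theo}

We prove Theorem \ref{thm:upper} in Section \ref{sec:upper}, and Theorems \ref{thm:lower} and \ref{thm:emp} in Section \ref{sec:lower}.

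\section{Preliminary considerations}

Let $\lambda\in\cM_0(L)$. For a single $r$, the function $K(r,\cdot)$ can be flat or have distant minimizers. The following inequality limits how many values of $r$ can be close to such a situation. We write
\[J(r,t):=\big(t\wedge t^*(r),\ t\vee t^*(r)\big]\]
for the interval between $t$ and the optimal turning point.

\begin{proposition}[Margin inequality]\label{prop:margin}
There is a measurable function $\rho:[S,\infty)\to\mathbb R$ such that for all $r\in[S,0]$ and $t\in[r,\infty]$
\[D(r,t)\ge c\int_{J(r,t)}w(r,y)\,dF(y),\qquad w(r,y):=\min\{|r-b^*|,\,|h(r)-\rho(y)|\}.\]
\end{proposition}
\begin{proof}
If $r\ge b^*$, then Lemma \ref{lem:cross} with $x=b^*$ gives $D(r,t)\ge c(r-b^*)F(J(r,t))$. If $r<b^*$ and $t\le b^*$, we use Theorem \ref{thm:opt}(1). In both cases the claim holds for any $\rho$.

It remains to consider $r<b^*<t$. Define the continuous function
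\[\Phi(v):=\int_{b^*}^{F^{-1}(v)}\theta\,dF,\qquad v\in[F(b^*),1].\]
Its greatest convex minorant $\check\Phi$ is continuous and convex, hence absolutely continuous. For $y>b^*$ let $\rho(y)$ be the right derivative of $\check\Phi$ at $F(y)$, and set $\rho:=0$ on $[S,b^*]$. Note that $\rho$ does not depend on $r$.

Put $z:=h(r)$, $v:=F(t)$ and $v^*:=F(t^*(r))$. By \eqref{K1},
\[D(r,t)=\Phi(v)-\Phi(v^*)-z(v-v^*).\]
This is non-negative for every $t\ge b^*$. So the line with slope $z$ through $(v^*,\Phi(v^*))$ lies below $\Phi$, and hence below $\check\Phi$. It follows that $\check\Phi(v^*)=\Phi(v^*)$, and that $\check\Phi'-z$ is non-positive to the left of $v^*$ and non-negative to the right. Therefore
\[D(r,t)\ge\check\Phi(v)-\check\Phi(v^*)-z(v-v^*)=\int_{J(r,t)}|\rho(y)-z|\,dF(y).\qedhere\]
\end{proof}

\begin{proposition}[Stability]\label{prop:stab}
Let $\hat t$ be a Markov rule. Suppose that there are measurable functions $A,H\ge0$ such that
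\begin{equation}\label{basic}
D(r,\hat t(r))\le A(r)+\int_{J(r,\hat t(r))}H\,dF\qquad\text{for all }r\in[S,0).
\end{equation}
Then
\[\Delta\le C\Big(\int_S^0A(r)\,dr+\int_S^\infty H^2\,dF\Big).\]
\end{proposition}
\begin{proof}
We multiply \eqref{basic} by two and subtract the margin inequality. This gives
\[D(r,\hat t(r))\le2A(r)+\int_S^\infty\big(2H(y)-c\,w(r,y)\big)^+dF(y).\]
For every $y$ and $u\ge0$ we have, since $|h'|\ge1$ on $(S,0)$,
\begin{align*}
\int_S^0(u-c\,w(r,y))^+dr&\le\int_S^0(u-c|r-b^*|)^+dr+\int_S^0(u-c|h(r)-\rho(y)|)^+dr\\
&\le2u^2/c.
\end{align*}
The claim follows from Tonelli's theorem and Lemma \ref{lem:gap}.
\end{proof}

\section{Errors of the estimators}

Fix $\lambda\in\cM_0(L)$ and a round $n\ge1$. Let
\[\gamma:=n^{-1/3},\qquad\psi(y):=(1+y-S)^4,\qquad d\mu:=\psi\,dF.\]
Since $G(y)\le e^{-a(y-S)}$, we have $\int\psi^2dF\le C$. Let $\hat F$ be the empirical law of $Y_0,\dots,Y_{n-1}$. For $r\in[S,0)$ and $t\in[r,\infty]$ define
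\begin{align*}
Z_r(t)&:=\hat K(r,t)-\hat K(r,t^*(r))-D(r,t),\\
W_r(t)&:=\int_{J(r,t)}(h(r)-h)\,d(\hat F-F).
\end{align*}
The second line of \eqref{g} shows that
\begin{equation}\label{Z}
Z_r(t)=\pm\Big(\kappa\int_{J(r,t)}(\hat G-G)\,dy-W_r(t)\Big),
\end{equation}
with the plus sign if $t\ge t^*(r)$.

\begin{lemma}[Local oscillation]\label{lem:osc}
Let $W_r^*(\ell):=\sup\{|W_r(t)|:\mu(J(r,t))\le\ell\}$. For $\ell\ge1/n$ we have $E[W^*_r(\ell)^4]\le C\ell^2/n^2$.
\end{lemma}
\begin{proof}
The intervals in question form two nested families, one on each side of $t^*(r)$. It suffices to treat one of them. Its union $I$ satisfies $\mu(I)\le\ell$. Let $f:=(h(r)-h)\one_I$. Since $|f(y)|\le(1+\kappa)(y-S)$, both $\int f^2dF$ and $\int f^4dF$ are at most $C\ell$.

Let $\xi_0,\xi_1,\dots$ be independent random signs. By symmetrization \cite[Lemma 2.3.1]{VW}, the fourth moment of the supremum is at most
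\[\frac{16}{n^4}\,E\sup_J\Big|\sum_{i<n}\xi_if(Y_i)\one_J(Y_i)\Big|^4.\]
Condition on the sample and order its points as they enter the nested family. The sums then become partial sums of independent centered variables. Doob's $L^4$ inequality and the bound $E(\sum\xi_ix_i)^4\le3(\sum x_i^2)^2$ give the estimate
\[\frac{C}{n^4}\,E\Big(\sum_{i<n}f(Y_i)^2\Big)^2\le\frac{C}{n^4}(n^2\ell^2+n\ell)\le\frac{C\ell^2}{n^2}.\qedhere\]
\end{proof}

\begin{proposition}[Error of $\hat K$]\label{prop:emp}
There is a measurable process $A\ge0$ with $E[A(r)]\le C\gamma^2$ such that for all $r\in[S,0)$ and $t\in[r,\infty]$
\[|Z_r(t)|\le A(r)+C\gamma\,\mu(J(r,t)).\]
\end{proposition}
\begin{proof}
Define
\[A_1:=\int_S^\infty\big(|\hat G-G|-\gamma\psi G\big)^+dy,\qquad A_2(r):=\sup_{t\in[r,\infty]}\big(|W_r(t)|-\gamma\mu(J(r,t))\big).\]
By \eqref{Z} and $G\le p/a$, the asserted inequality holds with $A:=\kappa A_1+A_2$. We use $(x-u)^+\le x^2/u$ and $E(\hat G-G)^2\le G/n$ to get
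\[E[A_1]\le\frac1{n\gamma}\int_S^\infty\frac{dy}{\psi(y)}\le\gamma^2.\]
For $A_2$ we split the range of $\mu(J(r,t))$ dyadically:
\[0\le A_2(r)\le W^*_r(\gamma)+\sum_{j\ge1}\big(W_r^*(2^j\gamma)-2^{j-1}\gamma^2\big)^+.\]
Lemma \ref{lem:osc} gives $E[W_r^*(2^j\gamma)^4]\le C4^j\gamma^8$ for $j\ge0$. With $(x-u)^+\le x^4/u^3$ we obtain
\[E[A_2(r)]\le C\gamma^2+C\sum_{j\ge1}\frac{4^j\gamma^8}{8^j\gamma^6}\le C\gamma^2.\qedhere\]
\end{proof}

\begin{proposition}[Error of $\tilde K$]\label{prop:sm}
Let $m\ge1$, $\lambda\in\cM_m(L)$ and
\[\tilde H(y):=\frac{\kappa|\tilde G(y)-G(y)|+(1+\kappa)(y-S)|\tilde p(y)-p(y)|}{p(y)}.\]
Then $E\int\tilde H^2dF\le Cn^{-2m/(2m+1)}$.
\end{proposition}
\begin{proof}
Let $\alpha:=1/(2m+1)$, $x_j:=ne^{-aj}$ and $G_j:=G(S+j)\le x_j/n$. On $B_j$ we have $ae^{-L}G_j\le p\le LG_j$. We also have $|p^{(m)}|\le CG_j$ there, because $p^{(m)}/G$ is a polynomial in $\lambda,\dots,\lambda^{(m)}$. We claim that
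\begin{equation}\label{block}
E\int_{B_j}\frac{(\tilde p-p)^2+(\tilde G-G)^2}{p}\,dy\le\frac{Cx_j^\alpha}{n}.
\end{equation}
If $x_j<1$, both estimators vanish on $B_j$, and the left-hand side is at most $CG_j\le Cx_j^\alpha/n$.

Let $x_j\ge1$, so that $x_j^\alpha/2\le n_j\le x_j^\alpha$. On $B_j$ the function $E\tilde p$ is the orthogonal projection of $p$ onto the piecewise polynomials. By Taylor's theorem the integrated squared bias is at most $CG_j^2n_j^{-2m}$. The integrated variance is at most $\frac1n\sum_l\int e_l^2\,p\,dy\le mn_jLG_j/n$. Finally, $E(\tilde G-G)^2\le G_j/n$. The left-hand side of \eqref{block} is thus at most $C(G_jn_j^{-2m}+n_j/n)\le Cx_j^\alpha/n$.

Summing \eqref{block} over $j$ gives $E\int\tilde H^2dF\le Cn^{\alpha-1}\sum_{j\ge0}(1+j)^2e^{-a\alpha j}$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

The gap in round $0$ is $\int_S^0\lambda|k|/G\,dr\le LS^2$. Let $n\ge1$. The rule $\hat t$ is independent of $N^n$, so we can apply Proposition \ref{prop:stab} conditionally on the earlier rounds.

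(1) For the empirical variant we have $\hat K(r,\hat t(r))\le\hat K(r,t^*(r))$ and hence
\begin{equation}\label{erm}
D(r,\hat t(r))\le|Z_r(\hat t(r))|.
\end{equation}
By Proposition \ref{prop:emp}, condition \eqref{basic} holds with $H=C\gamma\psi$. Therefore $E\Delta\le C\gamma^2=Cn^{-2/3}$.

(2) For the smoothed variant we have $\tilde K(r,\hat t(r))\le\tilde K(r,t^*(r))$. We compare the definition of $\tilde K$ with \eqref{K1} and use $|h(r)-h(y)|\le(1+\kappa)(y-S)$ for $y\ge r$. This gives \eqref{basic} with $A=0$ and $H=\tilde H$. By Proposition \ref{prop:sm}, $E\Delta\le Cn^{-2m/(2m+1)}$.

(3) Let $\kappa\ge\kappa_m$. By Proposition \ref{prop:crit} we have $t^*(r)\in\{r,\infty\}$, so the threshold variant also satisfies \eqref{erm}. If $\hat t(r)\ne t^*(r)$, then $F(J(r,\hat t(r)))=G(r)\ge e^{-L|S|}$, and
\[|Z_r(\hat t(r))|=|\hat K(r,\infty)-K(r,\infty)|\le\int_S^\infty|\hat G-G|\,dy.\]
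Thus \eqref{basic} holds with $A=0$ and the constant $H=e^{L|S|}\int|\hat G-G|\,dy$. Minkowski's inequality gives $E[H^2]\le C(\int\sqrt{G/n}\,dy)^2\le C/n$. Hence $E\Delta\le C/n$.

In each case the claim follows by summing over $n\le T$.\qed

\section{Lower bounds: Proofs of Theorems \ref{thm:lower} and \ref{thm:emp}}\label{sec:lower}

We first show that wherever U-turns are useful, some part of the function $t^*$ responds to local changes of the intensity. In this section constants may also depend on the intensity that is being perturbed.

For $\lambda,\tilde\lambda\in\cM_0(L)$ we have
\[|G_\lambda(y)-G_{\tilde\lambda}(y)|\le e^{-a(y-S)}\int_S^y|\lambda-\tilde\lambda|\,du.\]
In view of \eqref{K2} this has two consequences. First, condition \eqref{useful} is open in $\cM_0(L)$ with respect to local $L^1$ convergence. Second,
\begin{equation}\label{Kcont}
|K_\lambda(r,t)-K_{\tilde\lambda}(r,t)|\le C\|\lambda-\tilde\lambda\|_{L^1}\qquad\text{for }r\in[S,0],\ t\in[r,\infty].
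\end{equation}

\begin{lemma}\label{lem:regular}
Let $\lambda\in\cM_0(L)$ be continuously differentiable, and let U-turns be useful for $\lambda$. Then there are compact intervals $I\subset(S,0)$ and $U\subset(\max I,\infty)\setminus\{0\}$ with lengths in $(0,1]$, and constants $\epsilon_0,c,C>0$, with the following property.

Suppose that $\tilde\lambda\in\cM_0(L)$ and that $\tilde\lambda-\lambda$ is continuously differentiable, is supported in $U$ and has $C^1$ norm at most $\epsilon_0$. Then $c\le\theta_{\tilde\lambda}'\le C$ on $U$. For $r\in I$, the point $t^*_{\tilde\lambda}(r)$ is the unique solution of $\theta_{\tilde\lambda}(t)=h(r)$ in the interior of $U$, and
\begin{equation}\label{quad}
D_{\tilde\lambda}(r,t)\ge c\,\big([t]_U-t^*_{\tilde\lambda}(r)\big)^2\qquad\text{for all }t\in[r,\infty].
\end{equation}
Here $[t]_U:=\min\{\max\{t,\min U\},\max U\}$.
\end{lemma}
\begin{proof}
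The set of $r\in(S,0)$ with $k(r)<\min\{0,K(r,\infty)\}$ is open and non-empty. The function $\theta$ is continuously differentiable on $(S,\infty)\setminus\{0\}$, so by Sard's theorem its critical values there form a null set. By Theorem \ref{thm:opt}(2) we can thus choose $r_0$ in the open set such that $K(r_0,\cdot)$ has a unique minimizer $t_0$, and $h(r_0)$ is neither $\theta(0)$ nor a critical value.

Then $r_0<t_0<\infty$, and \eqref{K1} gives $\theta(t_0)=h(r_0)$. Hence $t_0\ne0$ and $\theta'(t_0)\ne0$. Since $t_0$ is a minimizer, $\theta'(t_0)>0$. Let $U$ be a small compact interval around $t_0$ on which $\theta'>0$.

The function $K(r_0,\cdot)-K(r_0,t_0)$ is positive on the compact set $[r_0,\infty]\setminus\operatorname{int}U$. By continuity there are $v>0$ and an interval $I$ around $r_0$ such that $h(I)\subset\theta(\operatorname{int}U)$ and
\[K(r,t)\ge K(r,t_0)+3v\qquad\text{for }r\in I,\ t\in[r,\infty]\setminus U.\]

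If $\epsilon_0$ is small, then by \eqref{Kcont} this inequality holds for $\tilde\lambda$ with $v$ in place of $3v$, and $c\le\theta'_{\tilde\lambda}\le C$ on $U$. Moreover, $\theta_{\tilde\lambda}=\theta$ at the endpoints of $U$. Together with \eqref{K1} this yields the description of $t^*_{\tilde\lambda}(r)$ and \eqref{quad} for $t\in U$. For $t\notin U$ we use $D_{\tilde\lambda}(r,t)\ge v$ and $|U|\le1$.
\end{proof}

We fix a smooth function $\varphi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. For a full information policy, let $t_1^n(r)$ be the turning point chosen in round $n$ if the first free lot is at $r$. It is a function of $r$, of $N^0,\dots,N^{n-1}$ and of the random seed.

\begin{proof}[Proof of Theorem \ref{thm:lower} for $\kappa<\kappa_m$]
Choose $\lambda\in\cM_m(L)$ for which U-turns are useful. If $m=0$, we mollify $\lambda$. For every $m$ we then replace $\lambda$ by $(1-\eta)\lambda+\eta(a+L)/2$ with a small $\eta>0$. Since \eqref{useful} is an open condition, we may thus assume that $\lambda$ is continuously differentiable and satisfies all bounds defining $\cM_m(L)$ with uniform slack.

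Take $I$ and $U$ from Lemma \ref{lem:regular}. Divide the interval $t^*_\lambda(I)\subset U$ into $M:=\lceil T^{1/(2\beta+1)}\rceil$ cells $[y_j,y_j+\ell]$. Then $c/M\le\ell\le1/M$. For $\omega\in\{0,1\}^M$ define
\[\lambda_\omega(y):=\lambda(y)+\epsilon\ell^\beta\sum_{j=1}^M\omega_j\,\varphi\Big(\frac{y-y_j}{\ell}\Big).\]
The perturbation and its first $\beta$ derivatives are bounded by $C\epsilon$. We can therefore fix $\epsilon\in(0,\sqrt{a/2}\,]$, independently of $T$, such that every $\lambda_\omega$ lies in $\cM_m(L)$ and is covered by Lemma \ref{lem:regular}.

Let $I_j$ be the set of $r\in I$ for which $t^*_\lambda(r)$ lies in the middle half of cell $j$. These sets are disjoint, and $|I_j|\ge c\ell$. Let $\omega$ and $\omega'$ differ only in that $\omega_j=0$ and $\omega_j'=1$. For $r\in I_j$ we have $t^*_\omega(r)=t^*_\lambda(r)$ and
\[\theta_{\omega'}(t^*_\omega(r))\le h(r)-\kappa\epsilon\ell^\beta/L^2.\]
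Since $\theta'_{\omega'}\le C$ on $U$, it follows that $t^*_{\omega'}(r)-t^*_\omega(r)\ge c\ell^\beta$.

For $n\le T$, the Kullback--Leibler divergence between the two laws of $(N^0,\dots,N^{n-1})$ is
\[n\int\Big(\lambda_{\omega'}\ln\frac{\lambda_{\omega'}}{\lambda_\omega}-\lambda_{\omega'}+\lambda_\omega\Big)dy\le\frac na\int(\lambda_{\omega'}-\lambda_\omega)^2dy\le\frac{T\epsilon^2\ell^{2\beta+1}}a\le\frac12.\]
By Pinsker's inequality their total variation distance is at most $1/2$. Let $u:=[t_1^n(r)]_U$. We integrate the inequality $(u-x)^2+(u-x')^2\ge(x-x')^2/2$ against the minimum of the two laws and obtain
\[E_\omega(u-t^*_\omega(r))^2+E_{\omega'}(u-t^*_{\omega'}(r))^2\ge\tfrac14(t^*_\omega(r)-t^*_{\omega'}(r))^2\ge c\ell^{2\beta}.\]
Lemma \ref{lem:gap} and \eqref{quad} now give
\[2^{-M}\sum_\omega E_\omega[\Delta_\omega(\pi_n)]\ge c\sum_{j=1}^M|I_j|\,\ell^{2\beta}\ge c\,T^{-2\beta/(2\beta+1)}.\]
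Summing over $n\le T$ and bounding the average over $\omega$ by the maximum completes the proof.
\end{proof}

The logarithmic lower bound of \cite{AT} concerns threshold policies. Our agent has more options, so we first extract an estimator of the threshold from an arbitrary rule.

\begin{proof}[Proof of Theorem \ref{thm:lower} for $\kappa\ge\kappa_m$]
Let $\bar\lambda:=(a+L)/2$ and $\lambda_v:=\bar\lambda+v\varphi$ for $|v|\le\epsilon$, where $\epsilon$ is so small that $\lambda_v\in\cM_m(L)$. U-turns are not useful for $\lambda_v$. Hence the optimal threshold $b=b(v)$ solves $K(b,\infty)=0$, that is,
\[\frac{e^{\bar\lambda|b|}-1}{\bar\lambda}=\int_0^\infty\exp\Big(-\bar\lambda y-v\int_0^y\varphi(u)\,du\Big)dy.\]
So $b$ is continuously differentiable in $v$ with $b'\ge c$.

Let $Q:=\{r\in[S,0]:t_1^n(r)\ge1\}$. We claim that
\[D(r,t_1^n(r))\ge c|r-b|\qquad\text{for }r\in Q\,\triangle\,[S,b].\]
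For $r>b$ this follows from Lemma \ref{lem:cross} with $x=b$, as $F((0,1])\ge c$. Let $r<b$ and $t:=t_1^n(r)<1$. If $t\le b$, we use Theorem \ref{thm:opt}(1). Otherwise \eqref{K1} gives
\begin{align*}
D(r,t)=K(r,t)-K(r,\infty)&=K(b,t)-K(b,\infty)+(h(r)-h(b))G(t)\\
&\ge(b-r)G(1).
\end{align*}

The integral of $|r-b|$ over a set of measure $s$ is at least $s^2/4$. With the estimator $\hat b:=S+|Q|$, Lemma \ref{lem:gap} therefore yields
\[\Delta(\pi_n)\ge c\,\big|Q\,\triangle\,[S,b]\big|^2\ge c\,(\hat b-b)^2.\]
The Fisher information about $v$ in $N^0,\dots,N^{n-1}$ is $n\int\varphi^2/\lambda_v\,dy\le n/a$. Take the prior density $\nu(v):=\epsilon^{-1}\cos^2(\pi v/(2\epsilon))$ on $[-\epsilon,\epsilon]$. It vanishes at the endpoints and has finite Fisher information $\mathbb I_\nu$. The van Trees inequality \cite{GL} states that
\[\int E_v(\hat b-b(v))^2\,\nu(v)\,dv\ge\frac{(\int b'\nu\,dv)^2}{\mathbb I_\nu+n/a}.\]
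The right-hand side is at least $c/(n+1)$, and we sum over $n\le T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:emp}]
Take $I$ from Lemma \ref{lem:regular}. Fix $r\in I$ and write $t^*=t^*(r)$ and $\gamma=n^{-1/3}$. We have
\begin{equation}\label{negl}
E\int_{t^*-\gamma}^{t^*+\gamma}|\hat G-G|\,dy\le2\gamma n^{-1/2}=o(\gamma^2).
\end{equation}
The variable $\gamma^{-2}W_r(t^*+\gamma)$ is a sum of $n$ independent centered terms, each bounded by $C\gamma$. Its variance converges to
\[(h(r)-h(t^*))^2p(t^*)=\kappa^2p(t^*)/\lambda(t^*)^2>0.\]
By Lindeberg's theorem it has a non-degenerate normal limit. Moreover, $D(r,t^*+\gamma)\le C\gamma^2$ by \eqref{K1}. In view of \eqref{Z} and \eqref{negl} there is thus $\delta>0$ such that for large $n$
\[P\big(\hat K(r,t^*+\gamma)-\hat K(r,t^*)\le-2\gamma^2\big)\ge3\delta.\]

Let $\eta\in(0,1)$. For $|t-t^*|\le\eta\gamma$ we have $\mu(J(r,t))\le C\eta\gamma$ and $\hat K(r,t)-\hat K(r,t^*)\ge-|Z_r(t)|$. By Lemma \ref{lem:osc}, Markov's inequality and \eqref{negl},
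\[P\Big(\sup_{|t-t^*|\le\eta\gamma}|Z_r(t)|\ge2\gamma^2\Big)\le C\eta^2+o(1).\]
Choose $\eta$ with $C\eta^2\le\delta$. For large $n$ we then have $|\hat t(r)-t^*|>\eta\gamma$ with probability at least $\delta$. By \eqref{quad},
\[\liminf_{n\to\infty}n^{2/3}E[D(r,\hat t(r))]>0\qquad\text{for every }r\in I.\]
Lemma \ref{lem:gap} and Fatou's lemma give $\liminf_nn^{2/3}E[\Delta(\pi_n)]>0$. The theorem follows by summation.
\end{proof}

\end{document}
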